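\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tminor}{t_{\mathrm{minorize}}}
\newcommand{\spn}[1]{|#1|_{\mathrm{span}}}

\title{A Short Proof of the Optimal Sample Complexity for\\ Average Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Wang, Blanchet, and Glynn that $\widetilde O(|S||A|\tmix\epsilon^{-2})$ calls to a generative model suffice to learn an $\epsilon$-optimal policy in a uniformly ergodic average reward Markov decision process (MDP). Here $S$ and $A$ are the state and action spaces, and $\tmix$ is the largest mixing time of a policy. Earlier analyses of the model-based estimator, including the recent simplification by Zurek and Chen, construct auxiliary absorbing MDPs and then control the variances in Bernstein-type inequalities. Our proof needs neither step. An extremal argument shows that Chernoff's bound holds for the empirical optimal value function exactly as it does for a fixed vector. A maximum principle then turns this bound into a guarantee for the learned policy. We find that $\lceil 50\,\tmix\epsilon^{-2}\log(2|S||A|/\delta)\rceil$ samples per state-action pair suffice with probability $1-\delta$. The proof covers the original algorithm with its original parameters, and a few more lines recover the optimal bound for weakly communicating MDPs.
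\end{abstract}

\section{Introduction}
\setcounter{theorem}{-1}

This paper simplifies the proof of a basic result in tabular reinforcement learning (RL): the optimal sample complexity of maximizing the long run average reward of a Markov decision process (MDP).

The average reward is the natural objective for a system that runs indefinitely and forgets its initial state. If every policy forgets within $\tmix$ steps, one expects $\tmix$ to govern the cost of learning. \citet{WBG} determined this cost for uniformly ergodic average reward MDPs (AMDPs) when the learner has a \emph{generative model}, which returns an independent next state for any requested state-action pair. Their estimator is simple: it solves a discounted MDP (DMDP) built from the empirical transition frequencies. Its analysis is much less so, and relies on results from three earlier papers. We prove the following form of their theorem using only Markov's inequality and textbook facts about the Bellman equation and finite Markov chains.

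\begin{theorem}[Informal]\label{thm:informal}
For a uniformly ergodic AMDP with state space $S$ and action space $A$, and for every $\epsilon\in(0,1]$, a policy whose average reward is within $\epsilon$ of optimal can be learned with probability at least $1-\delta$ from
\[
O\left(\frac{|S||A|\,\tmix}{\epsilon^2}\log\frac{2|S||A|}{\delta}\right)
\]
samples.
\end{theorem}

Theorem \ref{thm:amdp} is the precise statement, and it contains the main theorem of \citet[Theorem 2]{WBG}. As Table \ref{tab:rates} shows, the rate is known, including the logarithmic factor. Our contribution is the proof.

\begin{table}[ht]
\centering
\caption{Samples per state-action pair for an $\epsilon$-optimal policy. Bounds with $\tmix$ concern uniformly ergodic MDPs. Bounds with $H$ concern weakly communicating MDPs whose optimal bias has span at most $H$, where $H\ge1$.}\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
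\begin{tabular}{l|l}
\hline
Origin & Samples per pair\\
\hline
\citet{JS} & $\widetilde O(\tmix\epsilon^{-3})$\\
\citet{WBG} & $\widetilde O(\tmix\epsilon^{-2})$\\
\citet{ZC23} & $\widetilde O(H\epsilon^{-2})$\\
\citet{ZC26} & $O(H\epsilon^{-2}\log(|S||A|/\delta))$\\
Theorem \ref{thm:amdp} & $\lceil 50\,\tmix\epsilon^{-2}\log(2|S||A|/\delta)\rceil$\\
Theorem \ref{thm:span} & $\lceil 192\,H\epsilon^{-2}\log(2|S||A|/\delta)\rceil$\\
\hline
Lower bound, \citet{JS} & $\Omega(\tmix\epsilon^{-2})$\\
\hline
\end{tabular}
\end{table}

\subsection{Literature Review}\label{sec:lit}

\textbf{Average Reward RL:} \citet{JS} analyzed the reduction from AMDPs to DMDPs and proved the following lower bound. There are constants $\epsilon_0,\delta_0>0$ such that, for $\epsilon<\epsilon_0$, an algorithm that fixes its queries in advance needs $\Omega(|S||A|\tmix\epsilon^{-2})$ of them to be $\epsilon$-optimal with probability $1-\delta_0$ on every instance of mixing time at most $\tmix$. \citet{WBG} matched this bound up to logarithmic factors, which the notation $\widetilde O$ hides. \citet{ZC23}, building on the reduction of \citet{WWY}, replaced $\tmix$ by the bias span $H=O(\tmix)$. \citet{ZC24} showed that the mixing time need not be known, for instance by choosing an effective horizon equal to the sample size.

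\textbf{Model-Based Discounted RL:} \citet{AMK} obtained the minimax rate for small $\epsilon$ by combining Bernstein's inequality with a Bellman equation for the variance. For larger $\epsilon$, the obstacle is that the empirical value function depends on the samples against which it is averaged. \citet{AKY} treated this dependence with a family of absorbing MDPs, independent of one row of the data, and a net over that family. \citet{LWCC} reached all $\epsilon$ by adding a random reward perturbation and a sequence of auxiliary value functions. This is the analysis that \citet{WBG} refine. The perturbation was later shown to be unnecessary \citep{ZC24}; see also the monograph of \citet{Chen26}.

The closest work, and the simplest earlier route to Theorem \ref{thm:informal} that we know, is the \emph{Bellman residual bracketing} of \citet{ZC26}. They keep the absorbing MDPs, but use the monotonicity of a scalar Bellman residual to replace the net by two endpoints. They also shorten the error decomposition, so that it starts from just two Bernstein-type inequalities. This gives the factor $\log(|S||A|/\delta)$, which they prove sharp over the span-bounded class under nonadaptive sampling.

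\subsection{Proof Methodology}

Let $\hat v$ be the optimal value function of the empirical DMDP. Let $p_z$ and $\hat p_z$ be the true and empirical transition laws at a state-action pair $z$, the latter based on $n$ samples. We write $p[v]$ for the mean of $v$ under $p$. Our proof has two steps, which Table \ref{tab:proofs} compares with their predecessors.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of the optimal rate.}\label{tab:proofs}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.23\textwidth}|p{0.32\textwidth}|p{0.35\textwidth}}
\hline
Origin & Dependence of $\hat v$ on $\hat p_z$ & Error analysis\\
\hline
\citet{WBG} & Absorbing MDPs, a net, and an action gap created by perturbation & Bernstein bounds for a sequence of auxiliary values, a recursion, and variance estimates\\
\citet{ZC26} & Absorbing MDPs and bracketing of a scalar residual & Two Bernstein-type bounds, with empirical and true variances\\
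This paper & One extremal value of $\hat p_z$ & Chernoff's bound, evaluated at one maximizing state\\
\hline
\end{tabular}
\end{table}

The first step is probabilistic. For a fixed vector $v$, the bound of \citet{Chernoff} says that
\begin{equation}\label{eq:intro}
\lambda\hat p_z[v]\le\log p_z[e^{\lambda v}]+\beta/n
\end{equation}
fails with probability at most $e^{-\beta}$. We show that the same is true for $v=\hat v$. Fix the other rows of the data. Among the finitely many values of $\hat p_z$ for which \eqref{eq:intro} fails at $\hat v$, take one that minimizes $\lambda\hat p_z[\hat v]$. Its value function is a fixed vector, and \eqref{eq:intro} fails at this vector whenever it fails at $\hat v$. Fixing all rows but one is the idea of \citet{AKY}. Using monotonicity to avoid a net is due in this setting to \citet{ZC26}, and resembles the classical treatment of monotone estimating equations \citep{Huber}. The extremal choice removes the auxiliary MDPs, the residual function, and the need to relate $\hat v$ to the ends of a bracket.

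The second step is deterministic. We do not expand the logarithm in \eqref{eq:intro}, so no variance appears. Inserted in the empirical Bellman equation, \eqref{eq:intro} yields a Bellman inequality of the kind studied in risk-sensitive control \citep{HM,Fei}. We compare $\lambda\hat v$ with $\log(1+u)$, where $u$ is a scaled and shifted true value function, at the state where their difference is largest. The error is a one-step reward times $u$, which explains why $\tmix$ enters to the first power. This comparison borrows from the Collatz--Wielandt bound for nonnegative matrices and from the perturbed test function method \citep{Evans}. For a related use of Poisson's equation to bound exponential moments, see \citet{GO}.

\section{Markov Decision Processes: Notation and Basic Facts}

The sets $S$ and $A$ are finite, the reward $r:S\times A\to[0,1]$ is known, and the transition laws $p_{s,a}$ are unknown. Let $\Pi$ be the set of policies $\pi:S\to A$. Each policy has a transition matrix $P_\pi(s,\cdot)=p_{s,\pi(s)}$ and a reward vector $r_\pi(s)=r(s,\pi(s))$. Inequalities, exponentials, and logarithms of vectors are entrywise, and scalars are identified with constant vectors. The span seminorm is $\spn{v}=\max_s v(s)-\min_s v(s)$.

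\subsection{Discounted MDPs}

For $\gamma\in(0,1)$, the value function $v^\pi=\sum_{t\ge0}\gamma^tP_\pi^tr_\pi$ solves $v^\pi=r_\pi+\gamma P_\pi v^\pi$. The optimal value $v^*=\max_\pi v^\pi$ is attained at all states by one policy $\pi^*$, and is the fixed point of the Bellman operator
\[
(Tv)(s)=\max_{a\in A}\big(r(s,a)+\gamma p_{s,a}[v]\big).
\]
This operator is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$ \citep[Chapter 6]{Puterman}. Iterating it gives
\begin{equation}\label{eq:mono}
Tv\le v\ \Longrightarrow\ v^*\le v,\qquad\qquad Tv\ge v\ \Longrightarrow\ v^*\ge v.
\end{equation}
These facts hold for any transition laws and any real rewards, so they also apply to empirical MDPs.

\subsection{Average Reward MDPs}

For each $\pi$ and $s$, the Ces\`aro averages of $P_\pi^t(s,\cdot)$ converge to a stationary distribution $\eta_{\pi,s}$ of $P_\pi$. The long run average reward from $s$ is $\alpha^\pi(s)=\eta_{\pi,s}[r_\pi]$, and we set $\bar\alpha=\max_{\pi,s}\alpha^\pi(s)$.

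\begin{assumption}[Uniform ergodicity]\label{ass:ue}
Each $\pi\in\Pi$ admits an integer $m\ge1$, a number $q\in(0,1]$, and a distribution $\psi$ with $P_\pi^m(s,\cdot)\ge q\psi$ for every $s\in S$.
\end{assumption}

Under this assumption $P_\pi^t(s,\cdot)$ converges to a limit that does not depend on $s$, and we write simply $\eta_\pi$ and $\alpha^\pi$. The minorization time $\tminor$ is the maximum over $\pi$ of the infimum of $m/q$ over the triples $(m,q,\psi)$ above. The mixing time is
\[
\tmix=\max_{\pi\in\Pi}\ \min\Big\{m\ge1:\ \max_s\|P_\pi^m(s,\cdot)-\eta_\pi\|_1\le\tfrac12\Big\}.
\]
To cover both parameters at once, we state our bounds in terms of
\[
\tau:=\min\{\tminor,\,2\tmix\}.
\]

\section{Sample Complexity Bounds under a Generative Model}

We first state a bound for DMDPs and then its consequence for AMDPs. Throughout, $\delta\in(0,1)$ and
\[
\beta:=\log(2|S||A|/\delta).
\]

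\subsection{The DMDP Algorithm and its Error Bound}

Algorithm \ref{alg} with $\zeta=0$ is the plain model-based estimator. With i.i.d.\ uniform $Z(s,a)$, it is the algorithm of \citet{LWCC} used by \citet{WBG}. Our proof has no use for the perturbation. We allow it only so that their estimator is covered.

\begin{algorithm}[ht]
\caption{Model-based planning with an optional perturbation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma\in(0,1)$, $\zeta\ge0$, and an integer $n\ge1$.
\STATE Choose any $Z:S\times A\to[0,\zeta]$, independently of the samples below, and set $R=r+Z$.
\STATE Independently for each $(s,a)$, draw $n$ i.i.d.\ states from $p_{s,a}$ and let $\hat p_{s,a}$ be their empirical distribution.
\STATE Solve $\hat v(s)=\max_a\big(R(s,a)+\gamma\hat p_{s,a}[\hat v]\big)$, $s\in S$.
\RETURN any $\hat\pi\in\Pi$ that attains these maxima.
\end{algorithmic}
\end{algorithm}

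\begin{theorem}\label{thm:dmdp}
Under Assumption \ref{ass:ue}, for all $\gamma\in(0,1)$, $\zeta\ge0$, and $n\ge1$, the output of Algorithm \ref{alg} satisfies
\[
0\le v^*-v^{\hat\pi}\le\frac{1}{1-\gamma}\left(\zeta+4\sqrt{\frac{\beta\tau}{n}}\right)
\]
with probability at least $1-\delta$. In particular, for any $\epsilon>0$, the right side is at most $\epsilon$ when $\zeta\le(1-\gamma)\epsilon/2$ and $n\ge64\beta\tau(1-\gamma)^{-2}\epsilon^{-2}$.
\end{theorem}

Appendix \ref{app:dmdp} contains the proof.

\begin{remark}
This implies Theorem 1 of \citet{WBG}, without its restrictions on $\gamma$, $n$, and $\epsilon$. Assumption \ref{ass:ue} is used only through the bound $\spn{v^\pi}\le\tau$. The theorem therefore holds for every MDP with $(1-\gamma)^{-1}$ in place of $\tau$, which recovers the full-range minimax rate of \citet{LWCC} with the logarithm of \citet{ZC26}.
\end{remark}

\subsection{Optimal Upper Bounds for AMDPs}

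For the average reward problem, we run Algorithm \ref{alg} with $\gamma$ close to one.

\begin{theorem}\label{thm:amdp}
Let Assumption \ref{ass:ue} hold, let $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{eq:params}
1-\gamma\le\frac{\epsilon}{10\tau},\qquad \zeta\le\frac{\epsilon}{10},\qquad n\ge\frac{25\beta\tau}{\epsilon^2}.
\end{equation}
Then the output of Algorithm \ref{alg} satisfies $0\le\bar\alpha-\alpha^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$. Hence $|S||A|\lceil25\beta\tau\epsilon^{-2}\rceil$ samples suffice in total.
\end{theorem}

Appendix \ref{app:amdp} contains the proof.

\begin{remark}
Algorithm 2 of \citet{WBG} takes $1-\gamma=\epsilon/(19\tminor)$, $\zeta=\epsilon/76$, and
\[
n=\frac{4\cdot486^2\cdot19^2\,\beta'\,\tminor}{\epsilon^2},\qquad\text{where}\quad
\beta'=2\log\frac{216|S|^2|A|^3\log_2((1-\gamma)^{-1})}{(1-\gamma)^3\zeta\delta^2}\ge\beta.
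\]
These values satisfy \eqref{eq:params}, so their Theorem 2 is a special case. As in their paper, optimality of the rate is the lower bound of \citet{JS} quoted in Section \ref{sec:lit}.

One may also take $\zeta=0$ and, following \citet{ZC24}, $\gamma=1-1/n$. Since $25\beta>10$, the last condition in \eqref{eq:params} then implies the first. Given $n$, this estimator uses no knowledge of the mixing time.
\end{remark}

The brevity of the proof does not come from the strength of Assumption \ref{ass:ue}. The same two steps give the span-based rate of \citet{ZC23,ZC26}.

\begin{theorem}\label{thm:span}
In place of Assumption \ref{ass:ue}, suppose that $H\ge1$ and that some $\rho\in\R$ and $\bar u\in\R^S$ with $\spn{\bar u}\le H$ satisfy
\begin{equation}\label{eq:aroe}
\rho+\bar u(s)=\max_{a\in A}\big(r(s,a)+p_{s,a}[\bar u]\big),\qquad s\in S.
\end{equation}
Let $\epsilon\in(0,1]$, and run Algorithm \ref{alg} with $1-\gamma=\epsilon/(12H)$, $\zeta=0$, and $n\ge192\beta H\epsilon^{-2}$. With probability at least $1-\delta$, we have $\bar\alpha-\alpha^{\hat\pi}(s)\le\epsilon$ for all $s\in S$.
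\end{theorem}

In a weakly communicating MDP, the optimal gain and bias solve \eqref{eq:aroe} \citep{Puterman}. Theorem \ref{thm:span} is proved in Appendix \ref{app:span} and is not needed for the other results.

\section{Concluding Remarks}

The extremal argument in Appendix \ref{app:chernoff} does not use the form of Chernoff's bound. Any one-sided tail bound for $\hat p_z[v]$ that holds for each fixed $v$, with a threshold that may depend on $v$, passes to $\hat v$ with the same failure probability. The argument does need independent rows and a monotone Bellman operator, so it does not apply as written to data from a single trajectory.

Two further limitations remain. Using one $\lambda$ for all states gives bounds in terms of spans, and we do not obtain bounds that adapt to the variances of a given instance. Also, choosing $n$ to guarantee a prescribed $\epsilon$ still requires an upper bound on $\tau$ or $H$.

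\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2020)]{AKY}
Agarwal, A., Kakade, S., and Yang, L.~F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}. arXiv:1906.03804.

\bibitem[Azar et~al.(2013)]{AMK}
Azar, M.~G., Munos, R., and Kappen, H.~J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349.

\bibitem[Chen et~al.(2026)]{Chen26}
Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

\bibitem[Chernoff(1952)]{Chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507.

\bibitem[Evans(1989)]{Evans}
Evans, L.~C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111:359--375.

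\bibitem[Fei et~al.(2021)]{Fei}
Fei, Y., Yang, Z., Chen, Y., and Wang, Z. (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947.

\bibitem[Glynn and Ormoneit(2002)]{GO}
Glynn, P.~W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146.

\bibitem[Howard and Matheson(1972)]{HM}
Howard, R.~A. and Matheson, J.~E. (1972). Risk-sensitive Markov decision processes. \emph{Management Science}, 18:356--369.

\bibitem[Huber(1964)]{Huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101.

\bibitem[Jin and Sidford(2021)]{JS}
Jin, Y. and Sidford, A. (2021). Towards tight bounds on the sample complexity of average-reward MDPs. \emph{ICML}.

\bibitem[Li et~al.(2020)]{LWCC}
Li, G., Wei, Y., Chi, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

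\bibitem[Puterman(1994)]{Puterman}
Puterman, M.~L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

\bibitem[Wang et~al.(2022)]{WWY}
Wang, J., Wang, M., and Yang, L.~F. (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.

\bibitem[Wang et~al.(2023a)]{WBGa}
Wang, S., Blanchet, J., and Glynn, P. (2023a). Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes. arXiv:2302.07477.

\bibitem[Wang et~al.(2023b)]{WBG}
Wang, S., Blanchet, J., and Glynn, P. (2023b). Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833.

\bibitem[Wei et~al.(2020)]{Wei}
Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. \emph{ICML}.

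\bibitem[Zurek and Chen(2023)]{ZC23}
Zurek, M. and Chen, Y. (2023). Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469.

\bibitem[Zurek and Chen(2024)]{ZC24}
Zurek, M. and Chen, Y. (2024). The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.

\bibitem[Zurek and Chen(2026)]{ZC26}
Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Error Analysis of the DMDP Estimator}\label{app:dmdp}

The two steps of the proof are the following propositions, proved in Appendix \ref{app:key}. Neither assumes any mixing.

\begin{proposition}[Chernoff's bound holds at $\hat v$]\label{prop:chernoff}
For each $z\in S\times A$ and each real $\lambda\ne0$,
\[
\Prob\Big(\lambda\hat p_z[\hat v]>\log p_z[e^{\lambda\hat v}]+\beta/n\Big)\le e^{-\beta}.
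\]
\end{proposition}

\begin{proposition}[Maximum principle]\label{prop:max}
Let $Q$ be a stochastic matrix on $S$, let $\kappa\in\R$, and let $f,u,w\in\R^S$ satisfy
\[
u=f+\gamma Qu\qquad\text{and}\qquad w\le f+\gamma\log(Qe^w)+\kappa.
\]
Then $(1-\gamma)(w-u)\le\kappa+\spn{f}\spn{u}$.
\end{proposition}

Mixing enters through one standard estimate \citep[cf.][]{WBGa}, proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:span}
Under Assumption \ref{ass:ue}, $\spn{v^\pi}\le\tau$ for every $\pi\in\Pi$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:dmdp}}

\begin{proof}
Write $\widehat P_\pi(s,\cdot)=\hat p_{s,\pi(s)}$. Since $r\le R\le r+\zeta$, the empirical Bellman equation gives
\[
r_{\pi^*}+\gamma\widehat P_{\pi^*}\hat v\ \le\ \hat v\ \le\ r_{\hat\pi}+\zeta+\gamma\widehat P_{\hat\pi}\hat v.
\]
Fix $\lambda>0$, and apply Proposition \ref{prop:chernoff} with $\lambda$ and $-\lambda$ at every $z$. Outside an event of probability at most $2|S||A|e^{-\beta}=\delta$, we obtain
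\begin{align*}
\lambda\hat v&\le\lambda r_{\hat\pi}+\gamma\log\big(P_{\hat\pi}e^{\lambda\hat v}\big)+\beta/n+\lambda\zeta,\\
-\lambda\hat v&\le-\lambda r_{\pi^*}+\gamma\log\big(P_{\pi^*}e^{-\lambda\hat v}\big)+\beta/n.
\end{align*}
Apply Proposition \ref{prop:max} to the first line with $(f,u,w)=\lambda(r_{\hat\pi},v^{\hat\pi},\hat v)$, and to the second with $(f,u,w)=-\lambda(r_{\pi^*},v^*,\hat v)$. In both cases $\spn f\le\lambda$, so dividing by $\lambda$ yields
\[
(1-\gamma)(\hat v-v^{\hat\pi})\le\zeta+\frac{\beta}{\lambda n}+\lambda\spn{v^{\hat\pi}},\qquad
(1-\gamma)(v^*-\hat v)\le\frac{\beta}{\lambda n}+\lambda\spn{v^*}.
\]
Adding these and recalling that $v^*\ge v^{\hat\pi}$, we conclude that for any MDP and any fixed $\lambda>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
(1-\gamma)\|v^*-v^{\hat\pi}\|_\infty\le\zeta+\frac{2\beta}{\lambda n}+\lambda\big(\spn{v^*}+\spn{v^{\hat\pi}}\big).
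\end{equation}
Under Assumption \ref{ass:ue}, both spans are at most $\tau$ by Lemma \ref{lem:span}. Take $\lambda=\sqrt{\beta/(n\tau)}$.
\end{proof}

\section{Reduction from AMDPs to DMDPs}\label{app:amdp}

We use the following version of the reductions of \citet{JS} and \citet{WWY}, also proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:reduction}
In any MDP, for all $\pi\in\Pi$ and $s\in S$,
\[
0\le\bar\alpha-\alpha^\pi(s)\le(1-\gamma)\big(\spn{v^*}+\|v^*-v^\pi\|_\infty\big).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:amdp}}

\begin{proof}
By Lemmas \ref{lem:span} and \ref{lem:reduction}, Theorem \ref{thm:dmdp}, and \eqref{eq:params}, with probability at least $1-\delta$,
\[
0\le\bar\alpha-\alpha^{\hat\pi}\le(1-\gamma)\tau+\zeta+4\sqrt{\frac{\beta\tau}{n}}\le\frac{\epsilon}{10}+\frac{\epsilon}{10}+\frac{4\epsilon}{5}=\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}\label{app:span}

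\begin{proof}
We first verify the bound $\spn{v^*}\le2H$ of \citet{Wei}. Shift $\bar u$ so that $0\le\bar u\le H$, and put $g=\bar u+\rho/(1-\gamma)$. By \eqref{eq:aroe}, $g-(1-\gamma)H\le Tg\le g$, and hence also $T(g-H)\ge g-H$. Now \eqref{eq:mono} gives $g-H\le v^*\le g$, which proves the bound.

As in \citet{ZC23}, we control the learned policy by its own error $\Delta=\|v^*-v^{\hat\pi}\|_\infty$. Since $0\le v^*-v^{\hat\pi}\le\Delta$, we have $\spn{v^{\hat\pi}}\le2H+\Delta$. Thus \eqref{eq:master} with $\lambda=(1-\gamma)/2$ gives, with probability at least $1-\delta$,
\[
(1-\gamma)\Delta\le\frac{4\beta}{(1-\gamma)n}+\frac{1-\gamma}{2}(4H+\Delta).
\]
Solving for $\Delta$ and applying Lemma \ref{lem:reduction},
\[
\bar\alpha-\alpha^{\hat\pi}(s)\le(1-\gamma)(2H+\Delta)\le6(1-\gamma)H+\frac{8\beta}{(1-\gamma)n}\le\frac\epsilon2+\frac\epsilon2.\qedhere
\]
\end{proof}

\section{Proofs of the Two Key Propositions}\label{app:key}

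\subsection{Proof of Proposition \ref{prop:chernoff}}\label{app:chernoff}

\begin{proof}
Put $F(v)=\log p_z[e^{\lambda v}]+\beta/n$. For a fixed vector $v$, we have $\mathbb E\,e^{n\lambda\hat p_z[v]}=p_z[e^{\lambda v}]^n$, so Markov's inequality gives
\begin{equation}\label{eq:fixed}
\Prob\big(\lambda\hat p_z[v]>F(v)\big)\le e^{-\beta}.
\end{equation}

Condition on $Z$ and on all empirical rows other than $\hat p_z$. This does not change the law of $\hat p_z$. For each of the finitely many possible values $\mu$ of $\hat p_z$, let $T_\mu$ be the resulting empirical Bellman operator and $v_\mu$ its fixed point. Call $\mu$ \emph{bad} if $\lambda\mu[v_\mu]>F(v_\mu)$. We must bound the probability that $\hat p_z$ is bad, so we may assume that bad values exist. Choose a bad value $\nu$ for which $\lambda\nu[v_\nu]$ is smallest. We claim that
\begin{equation}\label{eq:witness}
\lambda\mu[v_\nu]\ge\lambda\nu[v_\nu]\qquad\text{for every bad }\mu.
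\end{equation}
Suppose instead that $\lambda\mu[v_\nu]<\lambda\nu[v_\nu]$ for some bad $\mu$. The operators $T_\mu$ and $T_\nu$ differ only in row $z$, so for either sign of $\lambda$ we get $\lambda T_\mu v_\nu\le\lambda T_\nu v_\nu=\lambda v_\nu$. By \eqref{eq:mono} applied to $T_\mu$, it follows that $\lambda v_\mu\le\lambda v_\nu$. Therefore
\[
\lambda\mu[v_\mu]\le\lambda\mu[v_\nu]<\lambda\nu[v_\nu],
\]
contradicting the choice of $\nu$. This proves \eqref{eq:witness}.

Since $\nu$ is bad, \eqref{eq:witness} shows that $\lambda\hat p_z[v_\nu]>F(v_\nu)$ whenever $\hat p_z$ is bad. Under our conditioning $v_\nu$ is a fixed vector, so \eqref{eq:fixed} bounds the conditional probability of this event by $e^{-\beta}$. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:max}}

\begin{proof}
Subtracting a constant $b$ from $u$ and $w$, and $(1-\gamma)b$ from $f$, changes neither the hypotheses nor the conclusion. We may thus assume $\min u=0$. At a state where $u=0$, we have $f=-\gamma Qu\le0$. Hence
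\begin{equation}\label{eq:normal}
0\le u\le\spn u\qquad\text{and}\qquad f\le\spn f.
\end{equation}

Let $c$ be the maximum of $w-\log(1+u)$. Then $e^w\le e^c(1+u)$, and by concavity of the logarithm,
\[
\gamma\log(Qe^w)\le\gamma c+\gamma\log(1+Qu)\le\gamma c+\log(1+\gamma Qu)=\gamma c+\log(1+u-f).
\]
Insert this in the hypothesis on $w$, and evaluate at a state where $w=c+\log(1+u)$. At that state,
\[
(1-\gamma)c\le\kappa+f+\log\Big(1-\frac{f}{1+u}\Big)\le\kappa+\frac{fu}{1+u}\le\kappa+\spn f\spn u,
\]
by $\log(1+x)\le x$ and \eqref{eq:normal}. Finally, $w-u\le w-\log(1+u)\le c$ at every state.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:span}}

\begin{proof}
Suppose that $m\ge1$ and $q\in(0,1]$ satisfy $\spn{P_\pi^mg}\le(1-q)\spn g$ for all $g\in\R^S$. A stochastic matrix does not increase the span, and $\spn{r_\pi}\le1$. Hence
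\[
\spn{v^\pi}\le\sum_{t\ge0}\spn{P_\pi^tr_\pi}\le m\sum_{k\ge0}(1-q)^k=\frac mq.
\]
Every triple $(m,q,\psi)$ in Assumption \ref{ass:ue} gives such a pair, because subtracting $q\psi$ from each row of $P_\pi^m$ leaves a nonnegative matrix with row sums $1-q$. So $\spn{v^\pi}\le\tminor$.

Next, for some $m\le\tmix$, any two rows $\mu,\nu$ of $P_\pi^m$ satisfy $\|\mu-\nu\|_1\le1$. Since $|\mu[g]-\nu[g]|\le\frac12\|\mu-\nu\|_1\spn g$, this $m$ works with $q=\frac12$. So $\spn{v^\pi}\le2\tmix$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduction}}

\begin{proof}
Averaging $v^\pi=r_\pi+\gamma P_\pi v^\pi$ against the stationary distribution $\eta_{\pi,s}$ gives $\alpha^\pi(s)=(1-\gamma)\eta_{\pi,s}[v^\pi]$ for all $\pi$ and $s$. Because $v^*-\|v^*-v^\pi\|_\infty\le v^\pi\le v^*$ for every $\pi$, it follows that
\[
(1-\gamma)\big(\min v^*-\|v^*-v^\pi\|_\infty\big)\le\alpha^\pi(s)\le\bar\alpha\le(1-\gamma)\max v^*.\qedhere
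\]
\end{proof}

\end{document}
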